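\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\usepackage{algorithm,algorithmic}
\usepackage[parfill]{parskip}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Reg{\mathrm{Reg}}
\def\kl{\mathrm{kl}}

\title{Pricing with Small and Unknown Valuation Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret of contextual pricing is at most logarithmic in the horizon $T$ when valuations are exactly linear in the features. It is of order $\sqrt T$ when they carry noise of an unknown constant scale. We determine the regret between these extremes. For regular valuations with a linear median and a noise model with $O(d)$ unknown parameters, we give an algorithm with regret $\tilde O(\sqrt{d\sum_t\omega_t}+d)$, where $\omega_t$ is the Ky Fan distance between the $t$-th valuation and its median. Contexts may be adversarial, and the noise levels are never revealed. For log-concave noise with standard deviations $\sigma_t$, the bound is $\tilde O(\sqrt{d\sum_t\sigma_t}+d)$. We prove that both rates are minimax optimal up to logarithmic factors. The algorithm perturbs a greedy price so that the log-likelihood bounds the regret, following Xu and Wang (2023), and it learns the size of the perturbation online.
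\end{abstract}

\section{Introduction}\label{sec:intro}

A seller of differentiated products must learn how features determine value while seeing only whether each customer buys. This is the contextual pricing problem \citep{cohen2020,javanmard2019}:

\fbox{\parbox{0.96\textwidth}{Contextual pricing. In round $t=1,\dots,T$:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Nature shows a context $x_t\in\R^d$, and a customer draws a hidden valuation $y_t$.
\item The seller posts a price $p_t\in[0,1]$.
\item The seller observes $D_t=\mathbf 1[p_t\le y_t]$ and earns $p_tD_t$.
\end{enumerate}}}

Two extremes are well understood. If $y_t=x_t^\top\theta^*$, the regret is doubly logarithmic in $T$ \citep{kleinberg2003,liu2021}. If Gaussian noise of an unknown scale $\sigma\approx1$ is added, the regret is $\Omega(\sqrt T)$ \citep{xu2021}. A seller with informative features is in neither situation: the noise is small, its size is unknown, and it differs across products.

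Existing bounds do not determine the regret in this situation. Search algorithms keep polylogarithmic regret only for $\sigma=\tilde O(1/T)$ \citep{cohen2020,krishnamurthy2021}. The constants in likelihood-based bounds get worse as the noise shrinks. \citet{xu2021} point out this gap and ask whether logarithmic regret is possible for $\sigma=T^{-\alpha}$ with $0<\alpha<1$. They ask it for a known noise law. We settle the case of an unknown noise level, which is the setting of their lower bound. The answer in this case is no, and the optimal regret is $T^{(1-\alpha)/2}$ up to logarithmic factors.

\textbf{Our model.} The median of $y_t$ is $x_t^\top\theta^*$, and the law of $y_t$ is regular in the sense of \citet{myerson1981}. Its scale and shape may depend on the context through any model that can be learned under logarithmic loss. The main example is
\begin{equation}\label{eq:model}
y_t=x_t^\top\theta^*+(x_t^\top\eta^*)\,N_t,
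\end{equation}
where $\theta^*$ and $\eta^*$ are unknown and the $N_t$ are i.i.d.\ from a known law. We measure the noise of round $t$ by the least $\omega_t$ such that $y_t$ is within $\omega_t$ of its median with probability at least $1-\omega_t$.

\subsection{Contributions}
\begin{enumerate}
\item We give an algorithm whose regret is $O(\log T\sqrt{d\sum_t\omega_t}+d\log^2T)$ for noise models with $O(d)$ parameters, such as \eqref{eq:model}. It does not know the $\omega_t$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:rates}).
\item We prove a lower bound of $\Omega(\sqrt{d\sum_t\omega_t}+d)$ for every prescribed sequence of small noise levels (Theorem~\ref{thm:lower}). In terms of standard deviations, the minimax regret is
\[
\tilde\Theta\Big(\sqrt{d\textstyle\sum_t\sigma_t}+d\Big)\ \text{for log-concave noise},\qquad
\tilde\Theta\Big(\sqrt{d\textstyle\sum_t\sigma_t^{2/3}}+d\Big)\ \text{for regular noise}.
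\]
\end{enumerate}

\subsection{Technical Novelty}
Our starting point is the randomized surrogate regret of \citet{xu2023}. They add $\pm\Delta$ to the greedy price at a cost of order $\Delta^2$. The expected excess log-likelihood, divided by $\Delta^2$, then bounds the rest of the regret, and an online learner controls that excess on any context sequence. Their noise is bounded away from zero. Two further steps are needed when it can vanish.

\textbf{Perturbations at the scale of the noise.} When the noise is small, a perturbation of fixed size loses the sale. We perturb to the prices at which the forecast revenue has fallen by prescribed fractions of a scale $\lambda_t$. Near-optimal prices are rarely rejected, so their outcomes have low variance and reveal small forecast errors. The cost of exploration becomes proportional to $\lambda_t$.

\textbf{A second surrogate for underpricing.} If the true valuation is far above the forecast, every nearby price is accepted, which is almost what the forecast predicts. Regret is then large while the excess log-likelihood is small. A good forecaster alone cannot prevent this (Section~\ref{sec:discussion}). We keep a log-concave density over $\theta$ and occasionally post its estimate of the median. Regularity implies that these probes make progress whenever the greedy price usually sells, whatever the noise level.

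\section{Related Works}\label{sec:related}

\paragraph{Contextual Pricing.}
Table~\ref{tab:related} lists the closest results. The model of \citet{xu2023} has a linear-fractional median, so it neither contains ours nor is contained in it. They do not study small noise. They leave the worst-case regret of \eqref{eq:model} open because its likelihood is not convex, and our bounds give $\tilde\Theta(\sqrt{dT})$ as a by-product.

Other work takes the noise law to be fixed and nonparametric, and seeks the best exponent of $T$ \citep{fan2026,gong2026,xu2026}. Corruption-robust pricing keeps valuations noiseless and pays linearly in the number of corrupted rounds \citep{krishnamurthy2021,castiglioni2026}. The idea of querying the centroid of a reweighted log-concave density is due to \citet{paesleme2022}. Our logistic lower bound uses the uninformative price of \citet{broder2012}.

\begin{table}[t]\centering\small
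\begin{tabular}{lll}\toprule
Work & Noise & Regret\\\midrule
\citet{liu2021} & none & $O(d\log\log T+d\log d)$\\
\citet{cohen2020} & sub-Gaussian, $\sigma=\tilde O(1/T)$ & $\mathrm{poly}(d,\log T)$\\
\citet{cohen2020} & sub-Gaussian & $\mathrm{poly}(d)\,\tilde O(T^{2/3})$\\
\citet{xu2021} & known law, constant scale & $O(d\log T)$\\
\citet{javanmard2019} & unknown constant scale & $\tilde O(d\sqrt T)$\\
\citet{xu2023} & unknown scales of constant order & $O(\sqrt{dT\log T})$\\
\textbf{This paper} & log-concave, unknown scales $\sigma_t$ & $\tilde\Theta(\sqrt{d\sum_t\sigma_t}+d)$\\
\textbf{This paper} & regular, unknown levels $\omega_t$ & $\tilde\Theta(\sqrt{d\sum_t\omega_t}+d)$\\\bottomrule
\end{tabular}
\caption{Regret and noise level. \citet{javanmard2019} assume i.i.d.\ contexts, and the other rows allow adversarial ones. \citet{cohen2020} need no parametric noise model.}\label{tab:related}
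\end{table}

\paragraph{Variance-Dependent Regret.}
Linear bandits admit regret $\tilde O(d\sqrt{\sum_t\sigma_t^2}+d)$ \citep{zhao2023}, and \citet{jia2024} study general function classes. There $\sigma_t^2$ is the variance of the reward. In pricing, the price controls that variance. Even with tiny noise, posting the median produces a fair coin flip.

We borrow three devices from bandits. Playing an action with probability inverse to its predicted gap comes from \citet{abe1999} and \citet{foster2020}. Using logarithmic loss to exploit low variance comes from \citet{foster2021}. Testing a convex function at a few points and on geometric scales comes from \citet{agarwal2011} and \citet{bubeck2015}.

\section{Problem Setup}\label{sec:setup}

\subsection{Notations}
The horizon $T\ge2$ is known, and $L=\lceil\log_2T\rceil$. The demand curve of round $t$ is $S_t(p)=\P(y_t\ge p)$. Nature may choose $x_t$ and $S_t$ as functions of the past, subject to the assumptions below. We write $\E_t$ for expectation given the past, $x_t$ and $S_t$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. The Kullback--Leibler divergence between Bernoulli laws is $\kl(\cdot\|\cdot)$.

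\subsection{Definitions}
\begin{definition}[revenue and regret]
Let $r_t(p)=pS_t(p)$, $r_t^*=\max_{p\in[0,1]}r_t(p)$ and $\Reg_t(p)=r_t^*-r_t(p)$. The cumulative regret is $\mathrm{Regret}=\sum_t\Reg_t(p_t)$. Let $V_t(p)=pS_t(p)(1-S_t(p))$, an upper bound on the variance of the revenue.
\end{definition}

\begin{definition}[noise level]
Let $u_t$ be the median of $y_t$. The noise level is the Ky Fan distance
\[
\omega_t=\min\{w\ge0:\ \P(|y_t-u_t|>w)\le w\},
\]
and the total noise is $W_T=\E\sum_{t=1}^T\omega_t$.
\end{definition}

\begin{lemma}[noise and revenue]\label{lem:noise}
If $u_t\in[0,1]$, then $|r_t^*-u_t|\le2\omega_t$, and $V_t(p)\le3\omega_t+\Reg_t(p)$ for all $p\in[0,1]$. If $y_t$ has standard deviation $\sigma_t$, then $\omega_t\le(2\sigma_t^2)^{1/3}$. If its density is also log-concave, then $\omega_t\le\sigma_t(2+\ln T)+1/T$.
\end{lemma}

\begin{definition}[log-likelihood]
The negative log-likelihood of a curve $S$ in round $t$ is $\ell_t(S)=-D_t\ln S(p_t)-(1-D_t)\ln(1-S(p_t))$.
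\end{definition}

\subsection{Assumptions}
\begin{assumption}[linear median]\label{as:median}
The seller knows a context set $\mathcal X$ and a convex body $\Theta\subset\R^d$ with $0\le x^\top\theta\le1$ on $\mathcal X\times\Theta$. For some $\theta^*\in\Theta$, every round satisfies $S_t(u_t)=1/2$ with $u_t=x_t^\top\theta^*$.
\end{assumption}

\begin{assumption}[regularity]\label{as:regular}
Each $S_t$ is continuous, and $1/S_t$ is convex with values in $[1,\infty]$.
\end{assumption}

This is an equivalent form of Myerson's condition \citep[see][]{ewerhart2013}. It holds for all log-concave densities and for the Cauchy law.

\begin{assumption}[forecaster]\label{as:forecaster}
The seller has an online forecaster and knows a number $\beta$ with the following property. Once started, the forecaster sees $x_t$, outputs a continuous function $\hat S_t:[0,1]\to(0,1)$, and then receives $(p_t,D_t)$. If it is started in round $t_0$, then on every path
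\[
\sum_{t=t_0}^{t_1}\big(\ell_t(\hat S_t)-\ell_t(S_t)\big)\le\beta\qquad\text{for all }t_0\le t_1\le T.
\]
\end{assumption}

The forecaster takes the place of Online Newton Step in \citet{xu2023}. A Bayes mixture supplies one without any convexity.

\begin{lemma}[existence of a forecaster]\label{lem:mixture}
Suppose the seller knows $n$ rules, each assigning a continuous demand curve to every $(t,x_t)$, and one rule is always uniformly within $1/T$ of $S_t$. Then Assumption~\ref{as:forecaster} holds with $\beta=\ln n+2$.

In particular, $\beta=O(d\log T)$ in model \eqref{eq:model} if $x^\top\eta^*\in[1/T,1]$ on $\mathcal X$ and the density $f$ of $N_t$ satisfies $(1+|z|)f(z)\le2$.
\end{lemma}

The density condition covers the standard Gaussian, logistic, Laplace and Cauchy laws, and the uniform law on $[-1,1]$.

\section{Main Results}\label{sec:results}
We describe the algorithm, bound its regret, and then prove matching lower bounds. All lemmas are proved in Appendix~\ref{app:proofs}.

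\subsection{Algorithm}
We drop the index $t$ within a round. The forecast revenue is $\hat r(p)=p\hat S(p)$. The greedy price $\hat p$ maximizes it over $[0,1]$, and $M=\hat r(\hat p)>0$.

The algorithm also keeps a log-concave density $\pi$ on $\Theta$. Let $\hat u$ and $s$ be the mean and standard deviation of $x^\top\theta$ under $\pi$. Call the round \emph{quiet} if $\hat S(\hat p)\ge7/8$. Define a search radius $\rho$ and a perturbation scale $\lambda$, both in $(0,1]$, by
\begin{equation}\label{eq:scales}
\rho=\max\{s,\ |\hat u-\hat p|,\ \hat p-M,\ 1/T\},\qquad
\lambda=\begin{cases}\min\{\rho,M\}&\text{in a quiet round,}\\ M&\text{otherwise.}\end{cases}
\end{equation}
Call the round \emph{narrow} if $\lambda<M/4$, and \emph{wide} otherwise. A narrow round is quiet and has $\lambda=\rho$. The price ceiling is $b=\min\{1,\hat p+2\lambda\}$ in a narrow round and $b=1$ in a wide round.

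For $0<\Delta\le M/4$, let $[p_-,p_+]$ be the largest interval in $[0,b]$ that contains $\hat p$ and on which $\hat r\ge M-\Delta$. Since $\hat r(0)=0$, we have $p_->0$. The three \emph{test prices at depth $\Delta$} are $p_-$, $p_+$ and their harmonic mean.

\begin{algorithm}[ht]
\caption{Scale-Adaptive Perturbed Pricing (SAPP)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Theta$, $T$, the forecaster and $\beta$. Let $B=\beta+dL$ and $\gamma=C_0L$, where $C_0\ge32$ is a large absolute constant.
\STATE \textbf{At the start of each epoch:} restart the forecaster and make $\pi$ uniform on $\Theta$.
\FOR{$t=1,\dots,T$}
\STATE Observe $x_t$, obtain $\hat S_t$, and compute $\hat p,M,\hat u,\rho,\lambda,b$.
\STATE Let $K=\lfloor\log_2(\gamma/32)\rfloor$ and $\Delta_k=2^{-k-2}\lambda$ for $0\le k\le K$. Make exactly one move:
\STATE \quad\emph{perturb:} post each test price at depth $\Delta_k$ with probability $2^k/\gamma$;
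\STATE \quad\emph{sweep} (wide rounds only): post each of $1,\frac12,\dots,2^{-L}$ with probability $1/\gamma$;
\STATE \quad\emph{probe} (quiet rounds only): post $\hat u$ with probability $\rho/\gamma$;
\STATE \quad\emph{greedy:} post $\hat p$ with the remaining probability.
\STATE Give $(p_t,D_t)$ to the forecaster. If the move was a probe, run Algorithm~\ref{alg:probe}.
\STATE If the sum of $\lambda$ over this epoch has reached $\gamma^2B/L$, double $\gamma$ and start a new epoch.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Median Update}\label{alg:probe}
\begin{algorithmic}[1]
\STATE Let $\kappa=10^{-3}$, $\varphi(z)=z^2/(1+|z|)$ and $z(\theta)=(x_t^\top\theta-\hat u)/\rho$.
\STATE Let $X(\theta)=\kappa\big[(2D_t-1)\,z(\theta)-\varphi(z(\theta))/6\big]$.
\STATE Replace $\pi$ by the density proportional to $\pi(\theta)e^{X(\theta)}$.
\end{algorithmic}
\end{algorithm}

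The non-greedy moves have total probability at most $3\cdot2^{K+1}/\gamma+(L+2)/\gamma\le9/32$. So $\hat p$ is posted with probability at least $1/2$. The function $\varphi$ is convex, so $\pi$ stays log-concave.

\subsubsection{Highlights}
The following remarks give intuition and are not used in the proofs.

\textbf{Why $\sigma$ appears instead of $\sigma^2$.} A rejection costs order $1$, while a markdown by one standard deviation costs order $\sigma$. Under logistic noise, the optimal price is therefore rejected with probability of order $\sigma$. The revenue then has variance of order $\sigma$.

\textbf{The size of the perturbation.} For such noise, the revenue curve has curvature of order $1/\sigma$ at its peak. Ignoring logarithms, the most frequent perturbations are $\hat p\pm(\sigma^3d/T)^{1/4}$. At $\sigma=1$ this is the choice of \citet{xu2023}.

\subsection{Regret Upper Bound}
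\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:median}, \ref{as:regular} and \ref{as:forecaster}, SAPP satisfies
\[
\E[\mathrm{Regret}]\lesssim\sqrt{(\beta+d\log T)\,W_T\log T}+(\beta+d\log T)\log T.
\]
\end{theorem}

\begin{proof}
We use two surrogates. The first is the expected excess log-likelihood,
\[
I_t=\E_t[\ell_t(\hat S_t)-\ell_t(S_t)]=\E_t\,\kl(S_t(p_t)\|\hat S_t(p_t)).
\]
The second measures the error and the spread of $\pi$:
\[
J_t=\rho_t\Big[\varphi\Big(\frac{u_t-\hat u_t}{\rho_t}\Big)+\frac{s_t^2}{\rho_t^2}\Big]\ \text{ in a quiet round},\qquad J_t=0\ \text{ otherwise}.
\]
For a single value of $\gamma$, the argument would run as follows:
\[
\E[\mathrm{Regret}]\lesssim\E\sum_t\Big(\gamma I_t+J_t+\frac{L\lambda_t}{\gamma}\Big)+1
\lesssim\E\sum_t(\gamma I_t+J_t)+\frac{LW_T}{\gamma}+1
\lesssim\gamma B+\frac{LW_T}{\gamma}.
\]
The three steps correspond to the next three lemmas, whose constants do not depend on $C_0$. The epochs tune $\gamma$.

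\begin{lemma}[surrogate regret]\label{lem:surrogate}
In every round,
\begin{align}
r_t^*-M_t&\lesssim\gamma I_t+J_t+\lambda_t/\gamma+1/T,\label{eq:missed}\\
\E_t\Reg_t(p_t)&\lesssim\gamma I_t+J_t+(L+\log\gamma)\lambda_t/\gamma+1/T.\label{eq:surrogate}
\end{align}
\end{lemma}

\begin{lemma}[the scale tracks the noise]\label{lem:scale}
If $\gamma$ exceeds an absolute constant, then $\lambda_t\lesssim\omega_t+\gamma I_t+J_t+1/T$ in every round.
\end{lemma}

Let $E_j$ be the set of rounds in epoch $j\ge0$. Let $\gamma_j=2^jC_0L$ be its parameter, and let $q_j=\P(E_j\ne\emptyset)$.

\begin{lemma}[surrogate budget]\label{lem:budget}
For every $j$, $\ \E\sum_{t\in E_j}(\gamma_jI_t+J_t)\lesssim\gamma_jBq_j$.
\end{lemma}

Epoch $j+1$ starts only if $\sum_{t\in E_j}\lambda_t\ge\gamma_j^2B/L$. By Lemmas \ref{lem:scale} and \ref{lem:budget}, there is an absolute constant $C_1$ such that
\[
q_{j+1}\,\gamma_j^2B/L\le C_1(W_T+1+\gamma_jBq_j).
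\]
Fix $C_0\ge4C_1$, also large enough for Lemma~\ref{lem:scale}, and put $Y=2C_1L(W_T+1)/B$. Since $q_{j+1}\le1$,
\[
\gamma_{j+1}q_{j+1}\le\min\{2\gamma_j,\ Y/\gamma_j\}+\tfrac12\gamma_jq_j.
\]
The minima sum to $O(\sqrt Y)$ because the $\gamma_j$ are geometric. Only finitely many $q_j$ are nonzero, so summing over $j$ gives
\begin{equation}\label{eq:epochs}
\sum_j\gamma_jq_j\lesssim L+\sqrt{L(W_T+1)/B}.
\end{equation}
If epoch $j\ge1$ starts, then $\gamma_{j-1}^2\le\gamma_{j-1}^2B/L\le T$. Hence $\log\gamma\lesssim L$ in every round. Also $\sum_{t\in E_j}\lambda_t\le\gamma_j^2B/L+1$. Now \eqref{eq:surrogate} and Lemma~\ref{lem:budget} give $\E[\mathrm{Regret}]\lesssim B\sum_j\gamma_jq_j$. By \eqref{eq:epochs}, this is $O(LB+\sqrt{LBW_T})$.
\end{proof}

Combining the theorem with Lemmas \ref{lem:noise} and \ref{lem:mixture} gives the rates in the introduction.

\begin{corollary}\label{cor:rates}
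Suppose also that $\beta=O(d\log T)$. This holds in model \eqref{eq:model} when $N_t$ is regular with median zero and the conditions of Lemma~\ref{lem:mixture} are met. Then
\[
\E[\mathrm{Regret}]=O\big(\log T\sqrt{dW_T}+d\log^2T\big).
\]
This is $\tilde O\big(\sqrt{d\,\E\sum_t\sigma_t^{2/3}}+d\big)$ in general, and $\tilde O\big(\sqrt{d\,\E\sum_t\sigma_t}+d\big)$ for log-concave noise.
\end{corollary}

\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
Let $1\le d\le T$, $\mathcal X=\{e_1,\dots,e_d\}$ and $\Theta=[0,1]^d$.
\begin{enumerate}
\item[(a)] For all $w_1,\dots,w_T\in(0,1/50]$, there is a known family of $2^d$ instances satisfying our assumptions, with $\beta\le d+2$, $\omega_t\le w_t$ and $\sigma_t^2\le4w_t^3$, on which every algorithm has worst-case expected regret $\Omega(\sqrt{d\sum_tw_t}+d)$.
\item[(b)] Let $0<\sigma\le1/250$. In model \eqref{eq:model} with standard logistic $N_t$ and $\eta^*\in[\sigma/2,\sigma]^d$, every algorithm has worst-case expected regret $\Omega(\sqrt{d\sigma T}/\ln(1/\sigma)+d)$.
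\end{enumerate}
\end{theorem}

Part (a) matches the bounds in terms of $\omega_t$ and $\sigma_t^{2/3}$, and part (b) matches the log-concave bound. With $d=1$, part (b) concerns a single product. It rules out polylogarithmic regret at $\sigma=T^{-\alpha}$ for $0<\alpha<1$, even if the scale is known within a factor of two.

\begin{proof}
\emph{The term $d$.} Let $x_t=e_t$ for $t\le d$. Draw the coordinates of $\theta^*$ independently and uniformly from $\{1/4,1/2\}$. Use noise uniform on $[-w_t^{3/2},w_t^{3/2}]$ for (a) and logistic noise of scale $\sigma$ for (b). In both cases $\omega_t\le1/50$.

In round $t\le d$, the two possible optimal revenues sum to at least $3/4-4\omega_t$. A price more than $\omega_t$ above the median earns at most $\omega_t$, so the two revenues of any one price sum to at most $1/2+2\omega_t$. The seller has no information on $\theta^*_t$, and loses at least $(1/4-6\omega_t)/2\ge1/16$ on average. This gives $\Omega(d)$.

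\emph{A testing bound.} Split the rounds into groups $G_1,\dots,G_d$, with context $e_i$ on $G_i$. A hidden bit for each group selects between curves $S_t^0$ and $S_t^1$ on that group. Suppose that $\Reg_t^0(p)+\Reg_t^1(p)\ge\delta_t$ for all $p$.

Fix $i$ and all other bits. Let $R_0,R_1$ be the expected regrets on $G_i$ under the two values of bit $i$. The divergence between the two transcript laws is $\mathrm{KL}=\E_0\sum_{t\in G_i}\kl(S_t^0(p_t)\|S_t^1(p_t))$. By Pinsker's inequality,
\begin{equation}\label{eq:testing}
\mathrm{KL}\le\tfrac12\quad\Longrightarrow\quad R_0+R_1\ge\tfrac12\sum_{t\in G_i}\delta_t.
\end{equation}
Averaging over the bits, the worst-case regret is at least half the sum over groups of the lower bounds on $R_0+R_1$.

For Bernoulli laws with log-odds $\alpha$ and $\alpha'$, Taylor's theorem applied to $\ln(1+e^\alpha)$ gives
\begin{equation}\label{eq:logodds}
\kl\le\tfrac12(\alpha-\alpha')^2\max\{e^{-|\xi|}:\xi\text{ between }\alpha\text{ and }\alpha'\}.
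\end{equation}

\emph{Part (a).} Let $W=\sum_tw_t$. We may assume $W\ge d$, since otherwise the term $d$ dominates. Assign each round to the currently lightest group. Then $W_{(i)}:=\sum_{t\in G_i}w_t\ge W/(2d)$. Put $\varepsilon=1/(7\sqrt{W_{(i)}})\le1/2$.

For $t\in G_i$, let $v=w_t/2$, $a=1/2-2v$ and $\zeta=v^{3/2}$. Let $U$ be the survival function of the uniform law on $[1/2-\zeta,1/2+\zeta]$. The two curves are
\[
S^\pm(p)=\min\Big\{\frac{a}{a+(1\pm\varepsilon)(p-a)_+},\ U(p)\Big\}.
\]
Their reciprocals are maxima of convex functions, and both medians are $1/2$. The valuation lies in $[a,1/2+\zeta]$, so $\omega_t\le w_t$. It is below $1/2-\zeta$ with probability at most $1.5w_t/a$. Hence $\sigma_t^2\le\zeta^2+1.5w_t^3/a\le4w_t^3$. Lemma~\ref{lem:mixture} gives $\beta\le d+2$.

Price $a$ earns $a$ under $S^+$, and price $a+v$ earns at least $a+0.97\varepsilon v$ under $S^-$. For $a<p\le1/2+\zeta$, put $h=(p-a)/p\le6.25v$. The two revenues at $p$ sum to at most
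\[
\frac a{1+\varepsilon h}+\frac a{1-\varepsilon h}\le2a+40\varepsilon^2v^2\le2a+0.2\varepsilon v.
\]
At other prices they sum to at most $2a$. So we may take $\delta_t=\varepsilon w_t/4$.

The curves differ only for $a<p<1/2+\zeta$. Before taking the minimum with $U$, the rejection odds there are $(1\pm\varepsilon)(p-a)/a\le10v$, and their logarithms differ by at most $3\varepsilon$. Taking the minimum either equalizes the odds or moves the smaller toward the larger. By \eqref{eq:logodds}, $\kl\le23\varepsilon^2w_t$, so $\mathrm{KL}\le23/49$. Now \eqref{eq:testing} gives $R_0+R_1\ge\sqrt{W_{(i)}}/56$. Summing over groups proves (a).

\emph{Part (b).} Let $\Lambda=\ln(1/\sigma)$, and give each group at least $n=\lfloor T/d\rfloor$ rounds. We may assume $n\sigma\ge\Lambda^2$, since otherwise the term $d$ dominates. Put $\varepsilon^2=1/(\Lambda\sqrt{n\sigma})$, so that $\varepsilon\le1/\Lambda$.

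Write $p=1/2+\sigma z$ and $\alpha_0=\ln\frac{\sigma}{1/2-\sigma}\in[-\Lambda,0)$. Under bit $c\in\{0,1\}$, let the rejection log-odds be $\alpha_0+(1+c\varepsilon)z$. This is a logistic law with scale in $[\sigma/2,\sigma]$ and median in $[0.5,0.53]$. Direct computation gives
\begin{equation}\label{eq:logistic}
r^c(p)-(1/2-\sigma)=\sigma S^c(p)\big(1+z-e^{(1+c\varepsilon)z}\big).
\end{equation}
In particular, $\Reg^0(p)=\sigma S^0(p)(e^z-1-z)$.

For $c=1$, the right side of \eqref{eq:logistic} is at least $\sigma\varepsilon^2/16$ at $z=-\varepsilon/4$. It is at most $\sigma\varepsilon\max\{-z,0\}$ everywhere. So $\Reg^1(p)\ge\sigma\varepsilon^2/32$ when $z\ge-\varepsilon/32$. When $z<-\varepsilon/32$, we have $\Reg^0(p)\gtrsim\sigma\varepsilon^2$. Thus we may take $\delta_t\gtrsim\sigma\varepsilon^2$.

We claim that $\kl(S^0(p)\|S^1(p))\lesssim\varepsilon^2\Lambda^2\Reg^0(p)$. If $z\le|\alpha_0|$, then $S^0(p)\ge1/2$ and $\varepsilon z\le1$. By \eqref{eq:logodds},
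\[
\kl\lesssim\varepsilon^2\sigma z^2e^z\lesssim\varepsilon^2\Lambda^2\sigma(e^z-1-z).
\]
If $z>|\alpha_0|$, then $\kl\le\varepsilon^2z^2e^{|\alpha_0|-z}\lesssim\varepsilon^2\Lambda^2$. Such a price is above the median of $S^0$, where $r^0$ is decreasing, so $\Reg^0(p)\ge1/5$. This proves the claim.

Therefore $\mathrm{KL}\lesssim\varepsilon^2\Lambda^2R_0$. By \eqref{eq:testing},
\[
R_0+R_1\gtrsim\min\{1/(\varepsilon^2\Lambda^2),\ n\sigma\varepsilon^2\}=\sqrt{n\sigma}/\Lambda.
\]
Summing over groups proves (b).
\end{proof}

\section{Discussion}\label{sec:discussion}

\textbf{Necessity of structure on the median.} Theorem~\ref{thm:upper} has no analogue in terms of $\beta$ and $W_T$ alone. The reason is the apple-tasting example of \citet{helmbold2000}. Take $T=n^2$ and form $n$ blocks of $n$ rounds. In instance $0$, valuations are uniform within $1/T$ of $1/4$. In instance $i\ge1$, they are raised by $1/4$ during block $i$. Then $\beta=O(\log T)$ and $W_T\le1$.

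If an algorithm has at least $n/2$ expected rejections in instance $0$, its regret there is at least $n/8-2$. Otherwise some block $i$ has no rejection with probability at least $1/2$. On that event, a run on instance $i$ with the same randomness posts the same prices in block $i$, all at most $1/4+1/T$. Its expected regret is then at least $n/8-1$. Either way the regret is $\Omega(\sqrt T)$.

\textbf{Limitations.} The upper and lower bounds differ by logarithmic factors, and we have not optimized constants. The forecaster of Lemma~\ref{lem:mixture} takes time exponential in $d$, so we make no claim of computational efficiency. The dependence on $d$ in Theorem~\ref{thm:lower} uses $d$ unknown noise parameters, and it need not be tight for a single unknown scale. Our lower bound of order $\sqrt{\sigma T}$ does not apply when the noise law is known exactly.

\section{Conclusion}
We have determined, up to logarithmic factors, how the regret of contextual pricing depends on unknown and heteroscedastic noise levels. The rate $\sqrt{d\sum_t\omega_t}+d$ runs from the order $d$ of contextual search to the order $\sqrt{dT}$ of noisy pricing. One algorithm attains it throughout this range, by perturbing the greedy price at a learned scale and probing the median.

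\appendix
\section{Proof Details}\label{app:proofs}

We use the following tail bound \citep[Lemma 5.17]{lovasz2007}. If $Z$ is a real log-concave random variable with mean zero and standard deviation $\tau$, then
\begin{equation}\label{eq:tail}
\P(|Z|>a\tau)\le e^{1-a}\ \text{ for }a\ge0,\qquad\text{and hence}\qquad\E|Z|^j\le e\,j!\,\tau^j.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:noise}}
A price $p>u+\omega$ sells with probability at most $\omega$, so $V(p)\le r(p)\le\omega$. Hence $r^*\le u+\omega$. If $u\ge\omega$, the price $u-\omega$ earns at least $(u-\omega)(1-\omega)\ge u-2\omega$. Thus $r^*\ge u-2\omega$ in all cases. For $p\le u+\omega$,
\[
V(p)\le p-r(p)\le u+\omega-r^*+\Reg(p)\le3\omega+\Reg(p).
\]
The mean and the median differ by at most $\sigma$. So $\E(y-u)^2\le2\sigma^2$, and Chebyshev's inequality gives $\omega\le(2\sigma^2)^{1/3}$. In the log-concave case, \eqref{eq:tail} gives $\P(|y-u|>\sigma(2+\ln T))\le1/T$. \qed

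\subsection{Proof of Lemma~\ref{lem:mixture}}
Replace each candidate curve $S$ by $(S+1/T)/(1+2/T)$, and forecast the posterior mean under a uniform prior. The accurate rule now gives each outcome at least $(1+2/T)^{-1}$ times its true probability. The product of the forecast probabilities equals the average likelihood of the $n$ rules. It is therefore at least $e^{-2}/n$ times the true likelihood.

In model \eqref{eq:model}, the demand is $\P(N\ge(p-u)/\sigma)$ with $u=x^\top\theta$ and $\sigma=x^\top\eta\ge1/T$. By the density condition, it is $2T$-Lipschitz in $(u,\sigma)$ for the maximum norm. Both parameter sets have diameter at most $1$ in the seminorm $\sup_{x\in\mathcal X}|x^\top\cdot\,|$. Each thus has a $1/(2T^2)$-net of size at most $(5T^2)^d$, so $n\le(5T^2)^{2d}$. \qed

\subsection{Proof of Lemma~\ref{lem:surrogate}}
Regularity has two consequences for $r$. First, $r$ is quasi-concave, since $\{r\ge c\}=\{p:c/S(p)\le p\}$ is an interval for $c>0$. Second, $1/r$ is convex as a function of $1/p$, since $\xi\mapsto\xi/S(1/\xi)$ is a perspective of the convex function $1/S$.

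Write $e(p)=|r(p)-\hat r(p)|$, $\hat V(p)=p\hat S(p)(1-\hat S(p))$ and $\kl(p)=\kl(S(p)\|\hat S(p))$.

\begin{lemma}[four prices bound the revenue]\label{lem:certificate}
Let $0<\Delta\le M/4$. If $e\le\Delta/4$ at $\hat p$ and at the three test prices of depth $\Delta$, then $r\le M+6\Delta$ on $[0,b]$.
\end{lemma}
\begin{proof}
By continuity, $\hat r(p_-)=M-\Delta$. So $r(p_-)\le M-3\Delta/4<r(\hat p)$, and quasi-concavity gives $r\le r(p_-)$ on $[0,p_-]$. If $p_+<b$, the same argument applies on $[p_+,b]$.

Quasi-concavity also gives $r\ge M-5\Delta/4$ on $[p_-,p_+]$. Let $m$ be the harmonic mean of the endpoints, so $r(m)\le M+\Delta/4$. For $p\in[p_-,p_+]$, the price $p'$ with $1/p+1/p'=2/m$ lies in the same interval. Convexity yields
\[
\frac1{r(p)}\ge\frac2{r(m)}-\frac1{r(p')}\ge\frac2{M+\Delta/4}-\frac1{M-5\Delta/4}\ge\frac{M-11\Delta/4}{M(M-\Delta)}.
\]
Since $\Delta\le M/4$, this gives $r(p)\le M+\frac74\cdot\frac{16}5\Delta\le M+6\Delta$.
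\end{proof}

\emph{Step 1: errors and information.} Every price posted by a move other than the probe satisfies
\begin{equation}\label{eq:variance}
\hat V(p)\le4\lambda.
\end{equation}
In a wide round, this follows from $\hat V\le M\le4\lambda$. In a narrow round,
\[
\hat V(p)\le p-\hat r(p)\le(\hat p+2\lambda)-(M-\lambda/4)\le4\lambda.
\]
Write $S(p)=\sin^2\alpha$ and $\hat S(p)=\sin^2\hat\alpha$ with angles in $[0,\pi/2]$, and let $h=|\sin(\alpha-\hat\alpha)|$. The squared Hellinger distance is at most the divergence, so $h^2\le2-2\cos(\alpha-\hat\alpha)\le\kl(p)$. Moreover,
\[
|S(p)-\hat S(p)|=h\,|\sin(\alpha+\hat\alpha)|\le h(\sin2\hat\alpha+h).
\]
As $p\le1$, it follows that
\begin{equation}\label{eq:error}
e(p)\le2\sqrt{\hat V(p)\kl(p)}+\kl(p)\le\hat V(p)/\gamma+2\gamma\,\kl(p).
\end{equation}
Where \eqref{eq:variance} holds, the first inequality implies
\begin{equation}\label{eq:information}
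\kl(p)\ge\min\{e(p)/2,\ e(p)^2/(64\lambda)\}.
\end{equation}
Finally, $\hat p$ is posted with probability at least $1/2$, so Pinsker's inequality gives
\begin{equation}\label{eq:surprise}
I\ge1/64\quad\text{if the round is quiet and }S(\hat p)<3/4.
\end{equation}

\emph{Step 2: the perturbations.} Let $G=\max_{[0,b]}r-M$. We claim that
\begin{equation}\label{eq:local}
\min\{G,\lambda\}\lesssim\gamma I+\lambda/\gamma.
\end{equation}
If $G\le6\Delta_K$, this holds because $\Delta_K\le16\lambda/\gamma$. Otherwise let $k$ be the least index with $6\Delta_k<G$. Then $\min\{G,\lambda\}\le12\Delta_k$.

By Lemma~\ref{lem:certificate}, one of the four prices has $e(p)>\Delta_k/4$. By \eqref{eq:information}, it has $\kl(p)\ge\Delta_k^2/(1024\lambda)$. It is posted with probability at least $2^k/\gamma=\lambda/(4\gamma\Delta_k)$. Hence $\gamma I\ge\Delta_k/4096$, which proves \eqref{eq:local}.

\emph{Step 3: proof of \eqref{eq:missed} in a wide round.} Here $G=r^*-M$. If $r^*\le4M$, then $G\le12\lambda$ and \eqref{eq:local} suffices. If $r^*\le1/T$, there is nothing to prove.

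Otherwise an optimal price $p^*$ exceeds $2^{-L}$, so some sweep price $p$ lies in $(p^*/2,p^*]$. It earns at least $r^*/2$, so $e(p)\ge r^*/4\ge\lambda$. By \eqref{eq:information}, $\gamma I\ge\kl(p)\ge r^*/256$.

\emph{Step 4: proof of \eqref{eq:missed} in a narrow round.} Here $\rho=\lambda<\hat p/4$. By \eqref{eq:surprise}, we may assume $S(\hat p)\ge3/4$. Then $\hat p<u$.

Suppose first that $u\le\hat u+\rho$. Then $u\le b$, and $r(u)=u/2<3\hat p/4\le r(\hat p)$. By quasi-concavity, an optimal price lies in $[0,u]$. So $r^*-M=G\le u-M\le3\lambda$, and \eqref{eq:local} suffices.

Suppose next that $u>\hat u+\rho$. Then $J\ge(u-\hat u)/2$. We have $1/S(\hat p)\le4/3$ and $1/S(u)=2$. For $p\ge u$, convexity gives $1/S(p)\ge\frac23(p-\hat p)/(u-\hat p)$. Hence $(p-\hat p)S(p)\le\frac32(u-\hat p)$, which is also clear for $p<u$. Therefore
\[
r^*-M\le(\hat p-M)+\tfrac32(u-\hat p)\le\rho+\tfrac32(u-\hat u+\rho)\le8J.
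\]

\emph{Step 5: proof of \eqref{eq:surrogate}.} We have
\[
\Reg(p)\le(r^*-M)+(M-\hat r(p))+e(p).
\]
The first term is bounded by \eqref{eq:missed}. For the expectation of the second, each depth contributes at most $3\lambda/(4\gamma)$. The sweep contributes at most $4(L+1)\lambda/\gamma$, and the probe at most $\rho M/\gamma\le\lambda/\gamma$.

For the third term, \eqref{eq:variance} and the same estimate for the probe give $\E_t\hat V(p_t)\le5\lambda$. By \eqref{eq:error}, $\E_te(p_t)\le5\lambda/\gamma+2\gamma I$. Adding the three bounds proves \eqref{eq:surrogate}. \qed

\subsection{Proof of Lemma~\ref{lem:scale}}
Let $A=\gamma I+J+\lambda/\gamma+1/T$. By \eqref{eq:variance} and \eqref{eq:error}, $e(\hat p)\lesssim A$. Since $M-r^*\le e(\hat p)$, \eqref{eq:missed} gives $|r^*-M|\lesssim A$, and hence $\Reg(\hat p)\lesssim A$. Now $|\hat V-V|\le e$, so Lemma~\ref{lem:noise} yields
\[
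\hat V(\hat p)\lesssim\omega+A.
\]
If the round is not quiet, then $\lambda=M\le8\hat V(\hat p)\lesssim\omega+A$.

If the round is quiet, then $\hat p-M\le\frac87\hat V(\hat p)\lesssim\omega+A$, and
\[
|u-\hat p|\le|u-r^*|+|r^*-M|+(\hat p-M)\lesssim\omega+A.
\]
Consider which term attains the maximum in \eqref{eq:scales}. The terms $\hat p-M$ and $1/T$ are already bounded. If $\rho=s$, then $\rho\le J$. If $\rho=|\hat u-\hat p|$, then either $\rho\le2|u-\hat p|$ or $|u-\hat u|\ge\rho/2$, and the latter implies $\rho\le6J$. So $\lambda\le\rho\lesssim\omega+A$.

In both cases, the term $\lambda/\gamma$ in $A$ is absorbed into the left side once $\gamma$ is large enough. \qed

\subsection{Proof of Lemma~\ref{lem:budget}}
The event $\{t\in E_j\}$ is determined by the past. Taking expectations in Assumption~\ref{as:forecaster} therefore gives
\begin{equation}\label{eq:Ibudget}
\E\sum_{t\in E_j}I_t\le\beta q_j.
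\end{equation}
For $J_t$ we use the potential $\Phi=\ln(\mathrm{vol}(\Theta)\,\pi(\theta^*))$, which is zero at the start of an epoch.

\emph{The potential is bounded above.} On the body $\theta^*+T^{-2}(\Theta-\theta^*)$, we have $|x_t^\top(\theta-\theta^*)|\le T^{-2}$. Since $\rho\ge1/T$ and $\varphi$ is $1$-Lipschitz, each update has $|X(\theta)-X(\theta^*)|\le1/T$ there. Thus $\pi\ge\pi(\theta^*)/e$ on a set of volume $T^{-2d}\mathrm{vol}(\Theta)$. It follows that $\Phi\le2d\ln T+1$ at all times.

\emph{The normalizer.} A probe changes $\Phi$ by $X(\theta^*)-\ln\E_\pi e^X$. Under $\pi$, the variable $Z=z(\theta)$ has mean zero and standard deviation $\tau=s/\rho\le1$. It is log-concave, being a marginal of a log-concave law. By \eqref{eq:tail} and the Cauchy--Schwarz inequality,
\[
\E_\pi Z^2e^{2\kappa|Z|}\le\tau^2\Big(1+e\sum_{i\ge1}(i+1)(i+2)(2\kappa)^i\Big)\le2\tau^2,
\qquad
\E_\pi\varphi(Z)\ge\frac{\tau^4}{\tau^2+\E_\pi|Z|^3}\ge\frac{\tau^2}{18}.
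\]
Use $e^X\le1+X+X^2e^{|X|}/2$ and $|X|\le2\kappa|Z|$. For either outcome of the probe,
\begin{equation}\label{eq:normalizer}
\ln\E_\pi e^X\le-\kappa\tau^2/108+4\kappa^2\tau^2\le-\kappa\tau^2/200.
\end{equation}

\emph{The gain at the true parameter.} Consider a quiet round with $S(\hat p)\ge3/4$, and put $z^*=(u-\hat u)/\rho$. We claim that
\begin{equation}\label{eq:drift}
(2S(\hat u)-1)\,z^*\ge\varphi(z^*)/3.
\end{equation}
The convex function $1/S$ is at most $4/3$ at $\hat p$ and equals $2$ at $u>\hat p$. Also $|\hat u-\hat p|\le\rho$. There are three cases.
\begin{itemize}
\item If $\hat u\ge u$, then $u-\hat p\le\rho$, so $1/S(\hat u)\ge2+\frac23|z^*|$. Hence $1-2S(\hat u)\ge|z^*|/(3+|z^*|)$.
\item If $\hat p\le\hat u<u$, then $u-\hat p\le\rho(1+z^*)$, so $1/S(\hat u)\le2-\frac23z^*/(1+z^*)$. Hence $2S(\hat u)-1\ge z^*/(3+3z^*)$.
\item If $\hat u<\hat p$, then $z^*>0$ and $2S(\hat u)-1\ge1/2$.
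\end{itemize}
Each case gives \eqref{eq:drift}. So $X(\theta^*)$ has mean at least $\kappa\varphi(z^*)/6$, given that the move is a probe. A probe has probability $\rho/\gamma$. With \eqref{eq:normalizer}, the expected change of $\Phi$ in this round is at least $\kappa J/(200\gamma)$.

\emph{The remaining rounds.} In a quiet round with $S(\hat p)<3/4$, we use $X(\theta^*)\ge-2\kappa|z^*|$ and \eqref{eq:normalizer}. The expected change of $\Phi$ is at least $-2\kappa/\gamma$. Here $J\le2$, and $I\ge1/64$ by \eqref{eq:surprise}. In a round that is not quiet, $\Phi$ is unchanged and $J=0$. So in every round,
\[
\E_t[\text{change of }\Phi]\ge\frac{\kappa J_t}{200\gamma}-I_t.
\]
Sum over $t\in E_j$ and take expectations. The upper bound on $\Phi$ and \eqref{eq:Ibudget} give $\E\sum_{t\in E_j}J_t\lesssim\gamma_j(dL+\beta)q_j$. Together with \eqref{eq:Ibudget}, this proves the lemma. \qed

\end{document}
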